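# Is Importance Weighting Optimal for Interpolating Classifiers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weights do not affect the classifier that gradient descent eventually finds with the logistic loss. Wang, Chatterji, Haque and Hashimoto showed that they do affect it when the loss has a polynomial tail $z^{-\alpha}$. Under distribution shift, test error guarantees for the resulting interpolating classifier have been limited to mixtures of high-dimensional clusters, and they call for biased weights. *How well can an importance weighted interpolating classifier do under an arbitrary shift?*

We show that on separable problems it is minimax optimal. We assume only that the test margins of some separator have a finite moment of order $-\alpha$. For every law of the density ratio and every sample size, the limit of gradient descent with the classical unbiased weights is within a factor of 50 of the dimension-free minimax test error. No regularization, early stopping or clipping is needed, even when the weights have infinite variance. We determine all weighting rules that are optimal for every shift, and among powers of the density ratio only the first power qualifies. Lighter tails can suffer constant error, and unweighted convex losses are polynomially worse even with the best ridge penalty. Up to logarithmic factors, the guarantee extends to finite training times, to unknown $\alpha$, to gradient flow on leaky ReLU networks, and to loss-minimizing deep ReLU networks.

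## 1 Introduction

When training and test data come from different distributions, the textbook remedy is to multiply the loss of each example by the ratio $r$ of test to training density (Shimodaira, 2000). This remedy faces two well-known objections. First, large weights inflate the variance, so in practice they are clipped or flattened. Second, weights seem to be lost on models that fit every training label (Byrd and Lipton, 2019). On separable data, gradient descent on the logistic loss tends to the maximum margin direction whatever the weights are (Soudry et al., 2018; Xu et al., 2021).

Wang et al. (2022) traced the second problem to the exponential tail of the loss. With a tail $z^{-\alpha}$, the limiting classifier still interpolates, but it depends on the weights. They bounded its test error for $\alpha=1$ on two sub-Gaussian clusters with class imbalance $\tau$, in dimension at least of order $n^3$. Their theorem requires a minority weight of order $\tau^3$, whereas the unbiased weight is $\tau$.

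This leaves three questions. Does the method work beyond cluster models and label shift? Which weights should be used? How much is lost relative to a method that is free to regularize, clip or discard data? We answer all three for separable problems.

Our first result is a distribution-free bound. Suppose that some unit vector separates the classes, and that the power mean of order $-\alpha$ of its *test* margins is at least $\gamma$. Then the limit $\widehat\theta_\alpha$ of gradient descent with unbiased weights satisfies

$$
\mathbb E\,\mathsf{TestError}[\widehat\theta_\alpha]\le \inf_{B\ge0}\left\{\mathsf P_{\rm test}(r>B)+\left(\frac{B}{\gamma^2(n+1)}\right)^{\frac{\alpha}{\alpha+2}}\right\}.
$$

For every law of $r$, and all $\gamma$ below a threshold depending only on $\alpha$, no learning rule can guarantee less than $1/50$ of this quantity. Neither objection therefore costs more than a constant factor.

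Next, we characterize the weighting rules $w(r)$ that are optimal for every shift. Up to constants, they are exactly those between $\min\{r,r^{\alpha+2}\}$ and $r$. For two imbalanced classes, the best minority weights form the interval $[\tau,\tau^{\alpha+2}]$. The unbiased weight and the cubed weight of Wang et al. are its two endpoints when $\alpha=1$.

We then show that both ingredients are needed. With a lighter tail the error can stay at $1/8$. Without weights, every convex non-increasing loss has a polynomially slower rate, under any ridge penalty or stopping time. This happens although the model is well specified and the labels are noiseless.

Finally, at a logarithmic cost, we extend the upper bound to finite training times, to a data-driven choice of $\alpha$, and to neural networks.

## 2 Related Work

The closest work is that of Wang et al. (2022), who derived the limiting classifier studied here from a theorem of Ji et al. (2020). Lai and Muthukumar (2023) related this classifier to cost-sensitive interpolation in high dimensions. Behnia et al. (2022) and Lai and Muthukumar (2024) analyzed cost-sensitive interpolators, which arise from the multiplicative logit corrections of Kini et al. (2021). The bounds of Lai and Muthukumar (2024) are sharp for those estimators. These test error analyses all concern Gaussian or sub-Gaussian mixtures. We know of no earlier result showing that an importance weighted interpolating classifier is minimax optimal under general shifts.

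For models that need not interpolate, Cortes et al. (2010) gave learning bounds in terms of the second moment of the weights. Ma et al. (2023) showed that tuned kernel ridge regression is minimax optimal without weights when the ratio is bounded, and nearly so with truncated weights when the ratio has a second moment. Weights are also unnecessary in several other well-specified problems (Kpotufe and Martinet, 2021; Ge et al., 2024; see also Gogolashvili et al., 2023). Chatterji et al. (2023) proved that undersampling is minimax optimal in two nonparametric models of shift. Our rate is sharp for each law of the ratio separately, and it is attained without truncation or a regularization parameter.

With no shift and a hard margin, Shamir (2021) and Schliserman and Koren (2023) bounded the risk of gradient descent after $T$ steps. For polynomial tails, the latter bound is tight for the surrogate risk and contains a term $T^{2/(\alpha+2)}/n$. It therefore gives no information about the limiting classifier.

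That limit is the separable case of weighted, generalized distance weighted discrimination (Marron et al., 2007; Qiao et al., 2010; Wang and Zou, 2018). We analyze it with the classical leave-one-out method (Vapnik, 1998), in the form developed for kernel machines by Jaakkola and Haussler (1999) and Zhang (2003).

## 3 Setting

We observe $n$ independent examples $(x_i,y_i)$ from $\mathsf P_{\rm train}$. Labels lie in $\{-1,1\}$. Features lie in the unit ball of the sequence space $\ell_2$, which covers $\mathbb R^d$ for every $d$ as well as bounded kernels. We write $z=yx$ and

$$
\mathsf{TestError}[f]=\mathsf P_{\rm test}\big(yf(x)\le0\big).
$$

A vector $\theta$ is identified with the classifier $x\mapsto\theta\cdot x$.

The *unbiased weight* is $r=d\mathsf P_{\rm test}/d\mathsf P_{\rm train}$. We take it to be positive, so that every training point has to be fit. Its law $\nu$ under $\mathsf P_{\rm train}$ is the *profile* of the shift. Any probability measure on $(0,\infty)$ with mean one is allowed.

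For $\alpha>0$, let $\ell_\alpha(s)=(1+s)^{-\alpha}$ for $s\ge0$ and $\ell_\alpha(s)=1-\alpha s$ for $s<0$. Given weights $w_i>0$, the training loss is

$$
\widehat L(f)=\frac1n\sum_{i=1}^n w_i\,\ell_\alpha\big(y_if(x_i)\big).
$$

Wang et al. (2022, Section 4.1) proved that on a linearly separable sample, gradient descent with a small enough step size converges in direction to

$$
\widehat\theta_{\alpha,w}=\arg\min\Big\{\sum_i w_i(\theta\cdot z_i)^{-\alpha}\;:\;\|\theta\|\le1,\ \theta\cdot z_i>0\text{ for all }i\Big\}.\tag{1}
$$

The limit is the same for every initialization and for every loss in their polynomially-tailed family with exponent $\alpha$. It classifies all training points correctly. We write $\widehat\theta_\alpha$ when $w_i=r_i:=r(x_i,y_i)$, and $\widehat\theta_{\sf MM}$ for the maximum margin classifier.

**Assumption.** There is a vector $u$ with $\|u\|\le1$ whose margin $\mu=u\cdot z$ satisfies

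$$
\mu>0\ \text{ almost surely},\qquad \mathbb E_{\rm test}[\mu^{-\alpha}]\le\gamma^{-\alpha}.\tag{2}
$$

Let $\mathcal D(\nu,\alpha,\gamma)$ be the set of pairs $(\mathsf P_{\rm train},\mathsf P_{\rm test})$ with profile $\nu$ that satisfy (2). Necessarily $\gamma\le1$.

For $\alpha=1$, condition (2) says that the harmonic mean of the test margins is at least $\gamma$. As $\alpha\to\infty$ it becomes a hard margin condition. If $\mathsf P_{\rm test}(\mu\le t)=O(t^q)$, then it holds for every $\alpha<q$ with some $\gamma>0$. Training margins may be arbitrarily small in regions of sufficiently small test mass.

**Notation.** Throughout,

$$
\kappa=\frac{\alpha}{\alpha+2},\qquad \varepsilon_n=\big(\gamma^2(n+1)\big)^{-\kappa},\qquad \gamma_0=\frac{4^{-1/\alpha}}{6},
$$

$$
\Psi_n=\Psi_n(\nu,\alpha,\gamma)=\inf_{B\ge0}\big\{\mathsf P_{\rm test}(r>B)+B^\kappa\varepsilon_n\big\}.\tag{3}
$$

The probability in (3) equals $\int_{(B,\infty)}s\,d\nu(s)$, so it depends only on $\nu$. It is at least $1-B$, and $B^\kappa\ge\min\{B,1\}$. Together with the choice $B=0$, this gives

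$$
\tfrac1{n+1}\le\min\{1,\varepsilon_n\}\le\Psi_n\le1.\tag{4}
$$

An unsubscripted $\mathbb E$ is over the training sample. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Theoretical Results

Section 4.1 gives a deterministic property of the limit (1). Section 4.2 turns it into a test error bound and matches that bound from below. Section 4.3 identifies the optimal weights, and Section 4.4 shows what happens when the tail is lightened or the weights are dropped.

### 4.1 Leave-One-Out Errors of the Limiting Classifier

**Proposition 4.1.** *Consider a separable sample of at least two points with weights $w_i>0$, and let $S$ be the minimum value in (1). Let $\mathcal E$ be the set of indices $i$ that are misclassified when (1) is solved without example $i$. Then, for every separator $u$ of the sample with $\|u\|\le1$,*

$$
\sum_{i\in\mathcal E}w_i^{\frac2{\alpha+2}}\le S^{\frac2{\alpha+2}},\qquad\qquad \sum_{i\in\mathcal E}w_i^{\frac1{\alpha+2}}\,(u\cdot z_i)\le S^{\frac1{\alpha+2}}.
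$$

Appendix A contains the proof. By homogeneity, the unregularized limit has the same direction as the minimizer of a strongly convex objective. That minimizer is stable, so an example can be a leave-one-out error only if its margin is at most $w_i^{1/(\alpha+2)}$. Each such example uses up $w_i^{2/(\alpha+2)}$ of the squared norm.

### 4.2 Generalization Analysis

#### 4.2.1 Upper Bound for Unbiased Weights

**Theorem 4.2.** *For all $\alpha>0$, $n\ge1$, every profile $\nu$ and every pair in $\mathcal D(\nu,\alpha,\gamma)$,*

$$
\mathbb E\,\mathsf{TestError}[\widehat\theta_\alpha]\le\Psi_n(\nu,\alpha,\gamma).
$$

The proof is also in Appendix A. Unbiasedness is used to bound the expectation of $S$ by a quantity involving only the test distribution.

The bound tends to zero for every profile, with no moment condition on $r$ beyond its mean. If $r\le B$, it is at most $(B/(\gamma^2n))^\kappa$, the rate for $n/B$ examples drawn from the test distribution. If $\mathsf P_{\rm test}(r>B)\asymp B^{-p}$ for large $B$, it has order $(\gamma^2n)^{-\kappa p/(p+\kappa)}$. One can read $B$ in (3) as a clipping level, and the unclipped classifier achieves the bound for the best level.

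#### 4.2.2 Lower Bound for All Learning Rules

**Theorem 4.3.** *Let $\alpha>0$, $\gamma\le\gamma_0$ and $n\ge1$, and let $\nu$ be any profile. For every learning rule $\widehat f$ there is a pair in $\mathcal D(\nu,\alpha,\gamma)$, supported in dimension $n+2$, with*

$$
\mathbb E\,\mathsf{TestError}[\widehat f\,]\ge\frac1{50}\,\Psi_n(\nu,\alpha,\gamma).
$$

*The rule may be randomized and nonlinear. It may know $\alpha$, $\gamma$, the function $r$ and both feature distributions.*

We prove this in Appendix B by hiding labels on cells that the sample is likely to miss, as in Ehrenfeucht et al. (1989). The construction explains why the bounds match. Under (2), hiding a cell with ratio $r$ takes a share of the separator's squared norm proportional to $r^{2/(\alpha+2)}$. Proposition 4.1 charges $w^{2/(\alpha+2)}$ for an error on that cell. The two costs agree when $w=r$.

### 4.3 Characterization of the Optimal Weights

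Let $w:(0,\infty)\to(0,\infty)$ be measurable and use the weights $w_i=w(r_i)$. Define

$$
\mathsf{Err}_n(w,\nu)=\sup_{\mathcal D(\nu,\alpha,\gamma)}\mathbb E\,\mathsf{TestError}[\widehat\theta_{\alpha,w}],\qquad \Lambda(s,t)=\frac{w(s)}{s}\cdot\frac{t^{\alpha+2}}{w(t)}.
$$

**Theorem 4.4.** *Fix $\alpha>0$ and $\gamma\le\gamma_0$.*

*(a) The ratio $\mathsf{Err}_n(w,\nu)/\Psi_n(\nu,\alpha,\gamma)$ is bounded over all $n$ and $\nu$ if and only if there are $c_1,c_2>0$ such that*

$$
c_1\min\{r,r^{\alpha+2}\}\le w(r)\le c_2\,r\qquad\text{for all }r>0.
$$

*(b) Let $\nu$ have finite support, and let $\Lambda$ be the maximum of $\Lambda(s,t)$ over $s,t$ in that support. For all large enough $n$,*

$$
c\,\Lambda^{\frac{\kappa}{\alpha+1}}\varepsilon_n\le\mathsf{Err}_n(w,\nu)\le\Lambda^{\frac{\kappa}{\alpha+1}}\varepsilon_n .
$$

The proof is in Appendix C. By part (a), ratios below one may be raised to any power between $1$ and $\alpha+2$, but ratios above one must be kept up to a constant. The sufficiency proof allows arbitrary weight functions of $(x,y)$ in this band. In particular, it is enough to know $r$ up to a constant factor.

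Part (b) covers label shift. Suppose that the training classes have odds $\tau\ge1$ and the test classes are balanced. The two ratios are then $(\tau+1)/(2\tau)$ and $(\tau+1)/2$. With majority weight $1$ and minority weight $w$, part (b) gives, for large $n$,

$$
\mathsf{Err}_n\asymp\Big(\frac{\tau}{\gamma^2n}\Big)^{\kappa}\max\Big\{1,\ \frac{\tau}{w},\ \frac{w}{\tau^{\alpha+2}}\Big\}^{\frac{\kappa}{\alpha+1}}.
$$

The hard instances can be taken to be label shifts. For $\alpha=1$, the weight $\tau^3$ that Wang et al. found for clusters is thus, up to constants, the largest weight that preserves the worst-case rate.

Exponentiation does have a cost when the ratio is unbounded. Appendix C gives a fixed profile with $\mathsf P_{\rm test}(r>B)\asymp B^{-p}$ on which the weights $r^{\alpha+2}$ have worst-case error at least of order $n^{-\kappa p/(p+1)}$. For $\alpha=p=1$ this is $n^{-1/6}$, against $n^{-1/4}$ for unbiased weights.

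### 4.4 Lower Bounds for Lighter Tails and Unweighted Losses

Let $\mathcal D_B$ be the set of pairs that satisfy (2) and $r\le B$. On this set, $\widehat\theta_\alpha$ has expected error at most $(B/(\gamma^2n))^\kappa$.

An *unweighted convex classifier* is one of the following, for some convex non-increasing $\phi:\mathbb R\to\mathbb R$:

- the minimizer of $\sum_i\phi(\theta\cdot z_i)+\lambda\|\theta\|^2$ for some $\lambda>0$;
- if $\phi$ is differentiable, any point on the gradient flow of $\sum_i\phi(\theta\cdot z_i)$ started at the origin.

**Theorem 4.5.** *Let $\alpha>0$, $\gamma\le\gamma_0$ and $n\ge128$.*

*(a) For every $\alpha'>\alpha$ there is a pair in $\mathcal D_2$ on which $\widehat\theta_{\alpha'}$ and $\widehat\theta_{\sf MM}$ both have expected test error at least $1/8$. If $\alpha\le1$, there is also a pair satisfying (2) with $r\equiv1$ on which $\widehat\theta_{\sf MM}$ has expected test error at least $1/128$.*

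*(b) For every $B\ge2$ there is a pair in $\mathcal D_B$ on which, with probability at least $1/2$, all unweighted convex classifiers simultaneously have test error at least*

$$
c\,\min\Big\{1,\frac{B}{\gamma\sqrt n}\Big\}^{\frac{\alpha}{\alpha+1}}.
$$

The proof is in Appendix D. When $\alpha\le1$, the second claim in (a) shows that multiplying the logits by a function of $r$ does not rescue the limit of an exponentially-tailed loss.

Since (b) holds simultaneously, it applies even if an oracle chooses the loss and the penalty or stopping time. Take $\alpha=1$ and fix $\gamma$. For $B=2$, unweighted methods have error at least of order $n^{-1/4}$, while $\widehat\theta_1$ achieves $n^{-1/3}$. For $B=\sqrt n$ they have constant error, while $\widehat\theta_1$ achieves $n^{-1/6}$.

## 5 Finite Training Times, Unknown Exponents and Neural Networks

So far we have studied the exact limit of a linear model whose loss exponent matches (2). This section relaxes each of these restrictions. The weights are unbiased throughout.

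**Choosing the exponent.** Let $m=\lceil\log n\rceil$. The candidates are the exponents $\alpha'$ with $\alpha'/(\alpha'+2)\in\{1/m,\dots,(m-1)/m\}$. For each candidate define an empirical margin $\widehat\gamma_{\alpha'}$ by

$$
\widehat\gamma_{\alpha'}^{-\alpha'}=1+\frac1n\sum_ir_i(\widehat\theta_{\alpha'}\cdot z_i)^{-\alpha'}.
$$

Let $\widehat\alpha$ minimize $\Psi_n(\nu,\alpha',\widehat\gamma_{\alpha'})$. This rule uses the profile but no held-out data, so $\widehat\theta_{\widehat\alpha}$ interpolates the whole sample.

**Networks.** A two-layer leaky ReLU network is $x\mapsto\sum_ja_j\sigma(v_j\cdot x)$, where $\sigma(s)=\max\{s,\zeta s\}$ and $0<\zeta\le1$. Gradient flow means a locally absolutely continuous solution on $[0,\infty)$ that trains both layers, with any value in $[\zeta,1]$ used for $\sigma'(0)$. For deeper models, let $\mathcal F_D$ be the class of depth-$D$ ReLU networks with given widths, no biases, and every weight matrix of Frobenius norm at most one.

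**Theorem 5.1.** *Let $n\ge3$. In (a)–(c), take any pair in $\mathcal D(\nu,\alpha,\gamma)$.*

*(a) Let $\theta^{(T)}$ be the iterates of gradient descent on $\widehat L$ from the origin, with step size $\eta\le n/(\alpha(\alpha+1)\sum_ir_i)$. Then*

$$
\mathbb E\sup_{T\ge n^{1+\alpha/2}/\eta}\mathsf{TestError}[\theta^{(T)}]\le C(\log^3n)^\kappa\,\Psi_n.
$$

*(b) The classifier $\widehat\theta_{\widehat\alpha}$, which uses neither $\alpha$ nor $\gamma$, has expected test error at most $C(\log^3n)\,\Psi_n$.*

*(c) Let $f_t$ be a two-layer leaky ReLU network of any width trained by gradient flow on $\widehat L$. Suppose that $|a_j|>\|v_j\|$ at initialization for at least one $j$. Then $f_t$ interpolates for all large $t$, and*

$$
\mathbb E\limsup_{t\to\infty}\mathsf{TestError}[f_t]\le C(\zeta^{-2}\log^3n)^\kappa\,\Psi_n.
$$

*(d) Take a pair with profile $\nu$ for which (2) holds with $\mu=yf^\star(x)$ for some $f^\star\in\mathcal F_D$. Let $f_R$ minimize $\widehat L$ over $R\mathcal F_D$. Then $f_R$ interpolates for all large $R$, and*

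$$
\mathbb E\sup_{R\ge\sqrt n}\mathsf{TestError}[f_R]\le C(D\log^3n)^\kappa\,\Psi_n.
$$

Appendix E derives all four parts from one weighted margin bound. The time needed in (a) does not depend on the smallest training margin.

By Theorem 4.3, parts (a)–(c) are optimal up to the displayed factors when $\gamma\le\gamma_0$. Part (d) allows nonlinear decision boundaries. If all hidden widths are at least two, then $\mathcal F_D$ contains $x\mapsto2^{-D/2}u\cdot x$ for every $\|u\|\le1$, by passing the positive and negative parts through two channels. So for fixed depth and $\gamma\le2^{-D/2}\gamma_0$, part (d) is also optimal up to logarithms.

## 6 Conclusion

On separable problems, gradient descent with a polynomially-tailed loss and unbiased importance weights converges to an interpolating classifier that is minimax optimal for every shift profile. Exponentiating the weights up to the power $\alpha+2$ preserves the rate for two groups, but not in general.

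These are worst-case statements about separable populations. They do not cover label noise. They also do not imply the theorem of Wang et al., whose training points are nearly orthogonal and for which margin bounds are uninformative. Theorem 4.5(b) concerns convex losses and does not rule out every algorithm that ignores the weights. Finally, Theorem 5.1(d) concerns global minimizers, and we leave open whether gradient flow on deep networks attains the same rate.

## Appendix A. Proofs of Proposition 4.1 and Theorem 4.2

**Proof of Proposition 4.1.** On the open cone of separators, define

$$
F(\theta)=\frac12\|\theta\|^2+\frac1\alpha\sum_iw_i(\theta\cdot z_i)^{-\alpha}.\tag{5}
$$

This function is 1-strongly convex and tends to infinity at the boundary of the cone, so it has a unique minimizer $\bar\theta$. Among separators of its own norm, $\bar\theta$ minimizes the sum in (5). By homogeneity, $\bar\theta/\|\bar\theta\|=\widehat\theta_{\alpha,w}$.

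Put $m_i=\bar\theta\cdot z_i$ and $a_i=w_im_i^{-\alpha-1}$. Stationarity gives $\bar\theta=\sum_ia_iz_i$. Therefore

$$
\|\bar\theta\|^2=\sum_iw_im_i^{-\alpha}=\|\bar\theta\|^{-\alpha}S,
$$

so $\|\bar\theta\|=S^{1/(\alpha+2)}$.

Let $F_{-i}$ be (5) without example $i$, defined on the cone of separators of the remaining examples, and let $\bar\theta_{-i}$ be its minimizer. Since $\nabla F_{-i}(\bar\theta)=a_iz_i$, strong convexity gives $\|\bar\theta-\bar\theta_{-i}\|\le a_i$. If $i\in\mathcal E$, then $\bar\theta_{-i}\cdot z_i\le0$, and hence $m_i\le a_i$. Because $a_im_i^{\alpha+1}=w_i$, it follows that

$$
m_i\le w_i^{1/(\alpha+2)}\le a_i\qquad\text{for all }i\in\mathcal E.
$$

The left inequality gives

$$
\sum_{i\in\mathcal E}w_i^{2/(\alpha+2)}\le\sum_iw_im_i^{-\alpha}=\|\bar\theta\|^2.
$$

The right inequality, with $u\cdot z_i>0$ for all $i$, gives

$$
\sum_{i\in\mathcal E}w_i^{1/(\alpha+2)}(u\cdot z_i)\le\sum_ia_i(u\cdot z_i)=u\cdot\bar\theta\le\|\bar\theta\|.\qquad\blacksquare
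$$

We now pass to the population. For a positive weight function $w(x,y)$, let $h(x,y)$ be the probability, over the training sample, that $\widehat\theta_{\alpha,w}$ misclassifies $(x,y)$. The expected test error is $\mathbb E_{\rm test}[h]$.

**Lemma A.1.** *If (2) holds and $w\le r$, then*

$$
\mathbb E_{\rm train}[w^{1-\kappa}h]\le\varepsilon_n,\qquad \mathbb E_{\rm train}[w^{1/(\alpha+2)}\mu h]\le\gamma\,\varepsilon_n^{(\alpha+1)/\alpha}.
$$

**Proof.** Apply Proposition 4.1 to $n+1$ independent examples, and note that $1-\kappa=2/(\alpha+2)$. By exchangeability, the expectations of the two sums are $n+1$ times the two left sides above. Since $u$ is feasible in (1),

$$
\mathbb E S\le(n+1)\,\mathbb E_{\rm train}[r\mu^{-\alpha}]\le(n+1)\gamma^{-\alpha}.
$$

By Jensen's inequality, the two left sides are at most $(n+1)^{-1}\big((n+1)\gamma^{-\alpha}\big)^{j/(\alpha+2)}$, with $j=2$ and $j=1$ respectively. These are the stated bounds. $\blacksquare$

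**Proof of Theorem 4.2.** For every $B\ge0$ we have $r\le r\mathbf 1\{r>B\}+B^\kappa r^{1-\kappa}$. Hence every function $h$ with values in $[0,1]$ satisfies

$$
\mathbb E_{\rm test}[h]\le\mathsf P_{\rm test}(r>B)+B^\kappa\,\mathbb E_{\rm train}[r^{1-\kappa}h].\tag{6}
$$

Apply Lemma A.1 with $w=r$ and take the infimum over $B$. $\blacksquare$

## Appendix B. Proof of Theorem 4.3

**The distributions.** Let $U$ be uniform on $(0,1)$, and let $\varrho$ be a positive non-increasing function with $\varrho(U)\sim\nu$. Let $t_*\in(0,1]$ be the largest number with

$$
\int_0^{t_*}\varrho^{1-\kappa}\le\varepsilon_n/8.
$$

Cut $(0,t_*)$ from left to right into intervals $I_1,\dots,I_J$ of length $p=1/(n+1)$, the last possibly shorter. Then $J\le n+1$. Put $I_0=[t_*,1)$ and $q_j=\int_{I_j}\varrho$.

Fix orthonormal vectors $e_0,\dots,e_J$ and signs $\sigma_0,\dots,\sigma_J$. When $U\in I_j$, set

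$$
x=\frac{1+U}{2}\,e_j,\qquad y=\sigma_j.
$$

This defines $\mathsf P_{\rm train}$. Define $\mathsf P_{\rm test}$ in the same way, with $U$ drawn from the density $\varrho$. Then $r=\varrho(2\|x\|-1)$, so the profile is $\nu$. Neither this function nor the feature distributions depend on the signs.

**The margin condition.** Let $Z=\sum_{j=0}^Jq_j^{1-\kappa}$. For $j\ge2$, monotonicity gives $q_j\le p\inf_{I_{j-1}}\varrho$, and so

$$
q_j^{1-\kappa}\le p^{-\kappa}\int_{I_{j-1}}\varrho^{1-\kappa}.
$$

The terms $j=0,1$ are each at most one. Thus $Z\le2+\gamma^{-2\kappa}/8$. Since $\gamma\le4^{-1-1/\alpha}$, we have $(2\gamma)^{-2\kappa}\ge4$. We also have $(2\gamma)^{-2\kappa}\ge\gamma^{-2\kappa}/4$. Averaging these two bounds gives $Z\le(2\gamma)^{-2\kappa}$.

The vector $u=Z^{-1/2}\sum_j\sigma_jq_j^{1/(\alpha+2)}e_j$ has unit norm and separates the classes. It satisfies

$$
\mathbb E_{\rm test}[\mu^{-\alpha}]\le2^\alpha Z^{\alpha/2}\sum_jq_j^{1-\kappa}=2^\alpha Z^{(\alpha+2)/2}\le\gamma^{-\alpha}.
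$$

So every choice of signs gives a pair in $\mathcal D(\nu,\alpha,\gamma)$.

**The error.** Draw the signs uniformly at random. For $j\ge1$, the sample misses $I_j$ with probability at least $(1-p)^n\ge1/e$. On that event $\sigma_j$ is independent of $\widehat f$, so a test point from this cell is misclassified with probability at least $1/2$. Hence some choice of signs gives expected test error at least $V/(2e)$, where $V=\int_0^{t_*}\varrho$.

If $t_*=1$, then $V=1\ge\Psi_n$. Otherwise take $B=\varrho(t_*)$. Since $\{\varrho>B\}\subseteq(0,t_*)$, we have $\mathsf P_{\rm test}(r>B)\le V$. Moreover,

$$
B^\kappa\varepsilon_n=8B^\kappa\int_0^{t_*}\varrho^{1-\kappa}\le8V.
$$

In both cases $\Psi_n\le9V$. The theorem follows because $18e<50$. $\blacksquare$

## Appendix C. Proof of Theorem 4.4

### C.1 Upper bounds

Multiplying all weights by a constant does not change (1), so in both parts we may assume $w\le r$. Suppose that $w\ge r^{\alpha+2}/A$ on a set $G$. The second bound of Lemma A.1 gives

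$$
\mathbb E_{\rm test}[\mu h\mathbf 1_G]\le A^{1/(\alpha+2)}\gamma\,\varepsilon_n^{(\alpha+1)/\alpha}.
$$

By Hölder's inequality and (2),

$$
\mathbb E_{\rm test}[h\mathbf 1_G]\le\mathbb E_{\rm test}[\mu h\mathbf 1_G]^{\frac\alpha{\alpha+1}}\;\mathbb E_{\rm test}[\mu^{-\alpha}]^{\frac1{\alpha+1}}\le A^{\frac\kappa{\alpha+1}}\varepsilon_n.\tag{7}
$$

For (b), normalize so that the maximum of $w(s)/s$ on the support is one. Then apply (7) with $A=\Lambda$ and $G$ the whole space.

For sufficiency in (a), suppose that $\min\{r,r^{\alpha+2}\}/A\le w\le r$ with $A\ge1$. By (7) and (4), the set $\{r<1\}$ contributes at most $A\min\{1,\varepsilon_n\}\le A\Psi_n$ to the error. On $\{r\ge1\}$ we have $w\ge r/A$, so Lemma A.1 gives

$$
\mathbb E_{\rm train}[r^{1-\kappa}h\mathbf 1\{r\ge1\}]\le A\varepsilon_n.
$$

By (6), this set also contributes at most $A\Psi_n$.

### C.2 A family of hard instances

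The following construction is also used in Appendix D. As in the lower bounds of Schliserman and Koren (2023), one group of points pulls the classifier in a direction that hurts another group.

Let $g=\gamma/\gamma_0\le1$. Take a profile $\nu$ and positive numbers $s,t,p_1,p_2$ with $np_1\ge32$. Suppose that removing mass $p_1$ at $s$ and mass $p_2$ at $t$ from $\nu$ leaves a nonnegative measure $\nu'$. Put $q_1=sp_1$ and $q_2=tp_2$, so that $q_1+q_2\le1$. Choose

$$
\delta_1\in[g\,q_1^{1/\alpha},1],\qquad\delta_2=g\,q_2^{1/\alpha},\qquad H=20\,\delta_2\,np_2.
$$

Let $e_0,e_1,e_2,e'_1,\dots,e'_J$ be orthonormal, with $J=8n^2$. A training point has $z=\tilde z/3$, where $\tilde z$ is of one of three kinds.

- With probability $p_1$ it is the *decoy* $\delta_1e_1$, with ratio $s$.
- With probability $p_2$ it is a *probe* $\delta_2(2e_2-e_1)+e'_j$, with $j$ uniform on $\{1,\dots,J\}$ and ratio $t$.
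- Otherwise it is $\big(1+\frac{\varrho}{1+\varrho}\big)e_0$, with ratio $\varrho$ drawn from the normalized measure $\nu'$.

The label may be any function of $z$, and $x=yz$. For a profile with two atoms, labeling by the ratio gives a label shift. The test distribution is the training distribution multiplied by the stated ratios.

All features have norm at most one. For $u=(e_0+e_1+e_2)/2$,

$$
\mathbb E_{\rm test}[\mu^{-\alpha}]\le6^\alpha\big(1+q_1\delta_1^{-\alpha}+q_2\delta_2^{-\alpha}\big)\le3\cdot6^\alpha g^{-\alpha}\le\gamma^{-\alpha}.
$$

So the pair lies in $\mathcal D(\nu,\alpha,\gamma)$.

Call a sample *good* if it has $N\ge np_1/2$ decoys and $k\le4np_2$ probes, and no probe occurs twice. By Chebyshev's inequality, Markov's inequality and a union bound, these conditions fail with probability at most $1/8$, $1/4$ and $1/16$ respectively. A sample is therefore good with probability at least $1/2$.

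**Lemma C.1.** *On a good sample, each of the following has test error at least $q_2/2$:*

1. *$\widehat\theta_{\alpha',w}$ for any $\alpha'>0$, if $H^{\alpha'+2}\le np_1w(s)\delta_1^{-\alpha'}/(2w(t))$;*
2. *$\widehat\theta_{\sf MM}$, if $H\le1/\delta_1$;*
3. *every unweighted convex classifier, if $H\le\min\{np_1\delta_1/2,\ 1/\delta_1\}$.*

**Proof.** We may work with $\tilde z$ in place of $z$. This changes no direction in cases 1 and 2, and is absorbed into $\phi$ in case 3.

In case 1, let $\theta$ minimize (5) with exponent $\alpha'$. In case 2, let $\theta$ be the shortest vector with all training margins at least one. In case 3, let $\theta$ be the classifier itself, scaling $\phi$ so that $\lambda=1/2$ if there is a penalty.

In every case $\theta$ is a nonnegative combination of the training points. The minimizers and the convex gradient flow are unique, so by symmetry all observed probes have the same coefficient $a\ge0$. Let $b\ge0$ be the total contribution of the decoys along $e_1$. Then

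$$
\theta\cdot e_1=b-\delta_2ka\le b,\qquad\theta\cdot e_2=2\delta_2ka.
$$

Every unobserved probe has margin

$$
\xi=\delta_2(5\delta_2ka-b),
$$

and every observed probe has margin $\xi+a$. The unobserved probes have test mass at least $q_2/2$, so it suffices to show that $\xi\le0$.

Suppose instead that $\xi>0$. Since $5\delta_2k\le H$, we then have $k\ge1$, $a>0$ and

$$
b<Ha.\tag{8}
$$

*Case 1.* Stationarity gives $a=w(t)(\xi+a)^{-\alpha'-1}$, so $a^{\alpha'+2}\le w(t)$. It also gives $b=Nw(s)\delta_1^{-\alpha'}(\theta\cdot e_1)^{-\alpha'-1}$. Hence

$$
b^{\alpha'+2}\ge Nw(s)\delta_1^{-\alpha'}\ge H^{\alpha'+2}w(t)\ge(Ha)^{\alpha'+2},
$$

contradicting (8).

*Case 2.* Since $a>0$, complementary slackness gives $\xi+a=1$, so $a<1$. The decoy constraint gives $b\ge1/\delta_1\ge H$, contradicting (8).

*Case 3.* By (8), the decoy margin is at most $\delta_1b<\delta_1Ha\le a$. It is therefore smaller than the margin $\xi+a$ of the observed probes. By convexity, the negative slope of $\phi$ at the decoys is at least its negative slope at those probes.

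For a penalized minimizer, stationarity then gives $b\ge N\delta_1a\ge Ha$, contradicting (8). For the flow, the same comparison gives $\dot b\ge H\dot a\ge5\delta_2k\dot a$. Thus $\dot\xi\le0$ whenever $\xi>0$. Since $\xi$ starts at zero, it never becomes positive. $\blacksquare$

### C.3 Lower bounds

Given $s,t>0$, choose

$$
p_1=\frac{32}n,\qquad\delta_1=g\,q_1^{1/\alpha},\qquad q_2=\frac1{40}\,\Lambda(s,t)^{\frac\kappa{\alpha+1}}(g^2n)^{-\kappa},\qquad p_2=\frac{q_2}t.
$$

Then $H=20\,g\,n\,q_2^{(\alpha+1)/\alpha}/t$, and substitution gives

$$
H^{\alpha+2}\le2^{-(\alpha+2)}\,\frac{n\,g^{-\alpha}w(s)}{s\,w(t)}\le\frac{np_1w(s)\delta_1^{-\alpha}}{2w(t)}.
$$

So case 1 of Lemma C.1 applies with $\alpha'=\alpha$. Also $\gamma_0^{2\kappa}=36^{-\kappa}4^{-(1-\kappa)}\ge1/36$, which implies $(g^2n)^{-\kappa}\ge\varepsilon_n/36$. Consequently, whenever $\nu$ has the required masses at $s$ and $t$,

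$$
\mathsf{Err}_n(w,\nu)\ge\frac{q_2}4\ge c\,\Lambda(s,t)^{\frac\kappa{\alpha+1}}\varepsilon_n.\tag{9}
$$

For fixed $s,t$, both $p_1$ and $p_2$ tend to zero. Taking a maximizing pair in the support proves the lower bound in (b).

For necessity in (a), suppose that $\mathsf{Err}_n(w,\nu)\le A\Psi_n$ for all $n$ and $\nu$. Fix $s,t>0$. For large $n$, let $\nu_n$ put mass $p_1$ at $s$, mass $p_2$ at $t$, and its remaining mass at

$$
\frac{1-q_1-q_2}{1-p_1-p_2}.
$$

This is a profile, and its last atom tends to one. Taking $B=2\max\{t,1\}$ in (3) gives

$$
\Psi_n(\nu_n,\alpha,\gamma)\le\frac{32s}n+2\max\{t,1\}^\kappa\varepsilon_n.
$$

Combine this with (9), divide by $\varepsilon_n$, and let $n\to\infty$. Since $\kappa<1$, we obtain $\Lambda(s,t)\le A'\max\{t,1\}^{\alpha+1}$, with $A'$ independent of $s$ and $t$. Equivalently,

$$
\frac{w(s)}s\le A'\,\frac{w(t)}{\min\{t,t^{\alpha+2}\}}\qquad\text{for all }s,t>0.
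$$

Setting $t=1$ gives the upper bound on $w$, and setting $s=1$ gives the lower bound. $\blacksquare$

**The example in Section 4.3.** Let $\nu$ put mass proportional to $2^{-j(1+p)}$ at $s_02^j$ for $j\ge0$, with $s_0$ chosen to make the mean one. For $w(r)=r^{\alpha+2}$ we have $\Lambda(s,t)=s^{\alpha+1}$. Take $t=s_0$, and let $s\asymp n^{1/(1+p)}$ be the largest atom of mass at least $32/n$. Then $p_2\to0$, so (9) applies for large $n$. It gives error at least of order $(s/n)^\kappa\asymp n^{-\kappa p/(p+1)}$.

## Appendix D. Proof of Theorem 4.5

We use the construction of Appendix C.2. In each case the remaining mass is placed at the single ratio that makes the mean of the profile one.

**Part (a).** Take $p_1=p_2=1/4$, $t=2$, $0<s<1$ and $\delta_1=g(s/4)^{1/\alpha}$. The remaining ratio is $1-s/2$, so the pair lies in $\mathcal D_2$, and $q_2=1/2$.

The quantity $H$ does not depend on $s$. As $s\to0$, both $1/\delta_1$ and $s\delta_1^{-\alpha'}\propto s^{1-\alpha'/\alpha}$ tend to infinity. For small $s$, cases 1 and 2 of Lemma C.1 therefore apply, with $w(r)=r$. Both expected errors are at least $q_2/4=1/8$.

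For the second claim, take $s=t=1$, $p_1=32/n$, $p_2=1/32$ and $\delta_1=g\,p_1^{1/\alpha}$. If $\alpha\le1$, then $\delta_1\le32/n$ and $\delta_2\le1/32$. Thus $H\le20n/1024\le1/\delta_1$, and case 2 gives expected error at least $1/128$.

**Part (b).** Take $p_1=1/4$, $\delta_1=n^{-1/2}$ and $t=B$. Choose $s\in(0,1)$ small enough that $g\,q_1^{1/\alpha}\le\delta_1$. Set

$$
q_2=\frac1{160}\min\Big\{1,\frac B{g\sqrt n}\Big\}^{\frac\alpha{\alpha+1}},\qquad p_2=\frac{q_2}{B}.
$$

The remaining ratio lies in $(0,2)$, so the pair is in $\mathcal D_B$. Moreover,

$$
H=\frac{20\,g\,n\,q_2^{(\alpha+1)/\alpha}}B\le\frac{\sqrt n}8=\min\Big\{\frac{np_1\delta_1}2,\frac1{\delta_1}\Big\}.
$$

By case 3 of Lemma C.1, on a good sample every unweighted convex classifier has error at least $q_2/2$. The stated bound follows from $g=\gamma/\gamma_0$ and $\gamma_0^{\alpha/(\alpha+1)}\ge1/6$. $\blacksquare$

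## Appendix E. Proof of Theorem 5.1

For independent uniform signs $\sigma_i$, let

$$
\mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\sigma_if(x_i)\Big|.
$$

We use two published results.

**Smooth losses** (Srebro et al., 2010, Theorem 1, followed by the AM–GM inequality). Suppose that a loss takes values in $[0,b]$ and that its derivative in the prediction is $\beta$-Lipschitz. For $n\ge3$, with probability at least $1-\delta$, the population loss of every $f\in\mathcal F$ is at most twice its empirical loss plus

$$
C\Big(\beta\,\mathfrak R_n(\mathcal F)^2\log^3n+\frac{b\log(1/\delta)}n\Big).
$$

**Networks** (Golowich et al., 2018, Theorem 1). Depth-$D$ networks on the unit ball, with a 1-Lipschitz positively homogeneous activation and all Frobenius norms at most one, satisfy

$$
\mathfrak R_n\le(\sqrt{2D\log2}+1)/\sqrt n\le\sqrt{5D/n}.
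$$

For the unit ball of linear classifiers, $\mathfrak R_n\le1/\sqrt n$.

### E.1 A weighted margin bound

We give each example its own margin threshold, proportional to $r^{1/(\alpha+2)}$. The resulting loss has a smoothness constant that does not depend on the weights.

**Lemma E.1.** *Suppose that $\mathfrak R_n(\mathcal F)\le\sqrt{K/n}$ with $K\ge1$ and $n\ge3$, and put $K'=K\log^3n$. With probability at least $1-n^{-2}$, the following holds for all $f\in\mathcal F$, $R\ge\sqrt n$ and $\widehat\gamma\in(0,1]$. If $R^\alpha\widehat L(Rf)\le\widehat\gamma^{-\alpha}$, then*

$$
\mathsf{TestError}[f]\le C\,(K')^\kappa\,\Psi_n(\nu,\alpha,\widehat\gamma).
$$

**Proof.** Put $\rho=r^{1/(\alpha+2)}$. Let $\psi(s)$ equal $1$ for $s\le0$, $\cos^2(\pi s/2)$ for $0\le s\le1$, and $0$ for $s\ge1$. For each power of two $\epsilon\in[1/n,1]$, define

$$
t=\frac12\sqrt{\frac{K'}{n\epsilon}},\qquad\bar\rho=\min\{\rho,1/t\},\qquad\varphi_f(x,y)=\bar\rho^{\,2}\,\psi\Big(\frac{yf(x)}{t\bar\rho}\Big).
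$$

Regard $(y,\rho)$ as the label. This loss is bounded by $1/t^2$, and its derivative in the prediction is $\pi^2/(2t^2)$-Lipschitz. Apply the smooth loss bound with $\delta=n^{-3}$ to each of the at most $n$ values of $\epsilon$. Since $K'/(t^2n)=4\epsilon$, with probability at least $1-n^{-2}$,

$$
\mathbb E_{\rm train}[\varphi_f]\le\frac2n\sum_i\varphi_f(x_i,y_i)+C\epsilon\qquad\text{for all }f\text{ and }\epsilon.\tag{10}
$$

Take $f,R,\widehat\gamma$ as in the statement, and put $\widehat\epsilon=(K'/(\widehat\gamma^2n))^\kappa\ge1/n$. We claim that

$$
\mathbb E_{\rm train}\big[\rho^2\mathbf 1\{yf(x)\le0\}\big]\le C\widehat\epsilon.\tag{11}
$$

If $\widehat\epsilon\ge1$, this follows from $\mathbb E_{\rm train}[\rho^2]\le1$. Otherwise choose a grid value with $\widehat\epsilon\le\epsilon\le2\widehat\epsilon$. The inequality $\epsilon\ge\widehat\epsilon$ is equivalent to $(2t/\widehat\gamma)^\alpha\le\epsilon$.

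The $i$th empirical term in (10) is at most $\rho_i^2$, and it vanishes unless $y_if(x_i)\le t\rho_i$. If $\rho_i<1/(Rt)$, it is at most $1/(nt^2)\le4\epsilon$. For every other nonzero term,

$$
r_i\,\ell_\alpha\big(Ry_if(x_i)\big)\ge r_i(1+Rt\rho_i)^{-\alpha}\ge\rho_i^2(2Rt)^{-\alpha}.
$$

The empirical mean is therefore at most $4\epsilon+(2t)^\alpha R^\alpha\widehat L(Rf)\le5\epsilon$.

We also have $\varphi_f\ge\bar\rho^{\,2}\mathbf 1\{yf(x)\le0\}$, and the truncation of $\rho$ costs at most

$$
\mathbb E_{\rm train}\big[\rho^2\mathbf 1\{\rho>1/t\}\big]\le t^\alpha\,\mathbb E_{\rm train}[r]=t^\alpha\le\epsilon.
$$

This proves (11). Since $\rho^2=r^{1-\kappa}$, inequality (6) completes the proof. $\blacksquare$

**Corollary E.2.** *In the setting of Lemma E.1, let $M\ge0$ be a function of the sample with $\mathbb EM\le(A/\gamma)^\alpha$, where $A\ge1$. Let $\mathcal G$ be a sample-dependent set of predictors $Rf$ with $f\in\mathcal F$, $R\ge\sqrt n$ and $R^\alpha\widehat L(Rf)\le M$. Then*

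$$
\mathbb E\sup_{\mathcal G}\mathsf{TestError}\le C(A^2K')^\kappa\,\Psi_n(\nu,\alpha,\gamma).
$$

**Proof.** Take $\widehat\gamma^{-\alpha}=1+M$. Jensen's inequality gives

$$
\mathbb E\,\widehat\gamma^{-2\kappa}\le\big(2(A/\gamma)^\alpha\big)^{1-\kappa}\le2(A/\gamma)^{2\kappa}.
$$

Hence $\mathbb E\,\Psi_n(\nu,\alpha,\widehat\gamma)\le2A^{2\kappa}\Psi_n(\nu,\alpha,\gamma)$. By (4), the failure probability in Lemma E.1 is at most $\Psi_n$. $\blacksquare$

### E.2 The four applications

Put $M_0=\frac1n\sum_ir_i\mu_i^{-\alpha}$, so that $\mathbb EM_0\le\gamma^{-\alpha}$.

**Part (a).** As in Schliserman and Koren (2023), we control the loss and the norm together. The function $\widehat L$ is convex and $1/\eta$-smooth. It is therefore non-increasing along the iterates, and for every $v$,

$$
2\eta\big(\widehat L(\theta^{(j+1)})-\widehat L(v)\big)\le\|\theta^{(j)}-v\|^2-\|\theta^{(j+1)}-v\|^2.
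$$

Summing gives

$$
\|\theta^{(T)}-v\|^2+2\eta T\,\widehat L(\theta^{(T)})\le\|v\|^2+2\eta T\,\widehat L(v).
$$

Choose $v=R_0u$, where $R_0^{\alpha+2}=2\eta T(1+M_0)$. Since $\widehat L(v)\le R_0^{-\alpha}M_0$, the right side is at most $2R_0^2$. With $R=3R_0$, we obtain

$$
\|\theta^{(T)}\|\le R,\qquad R^\alpha\widehat L(\theta^{(T)})\le2\cdot3^\alpha(1+M_0).
$$

The condition on $T$ ensures $R\ge\sqrt n$. Apply Corollary E.2 with $K=1$ and $A=3\cdot4^{1/\alpha}$, noting that $A^{2\kappa}\le9$.

**Part (b).** If $\kappa<1/m$, then (4) gives $\Psi_n\ge(n+1)^{-1/m}\ge e^{-2}$, and there is nothing to prove. Otherwise let $\alpha'\le\alpha$ be the largest candidate not exceeding $\alpha$. Its exponent $\kappa'=\alpha'/(\alpha'+2)$ satisfies $\kappa-\kappa'\le1/m$. By Jensen's inequality, (2) holds for $\alpha'$ with the same $\gamma$.

Apply Lemma E.1 to every candidate. Its hypothesis holds with that candidate's empirical margin, because $\ell_\alpha(s)\le s^{-\alpha}$ for all $\alpha,s>0$. With probability at least $1-1/n$,

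$$
\mathsf{TestError}[\widehat\theta_{\widehat\alpha}]\le C(\log^3n)\,\Psi_n(\nu,\widehat\alpha,\widehat\gamma_{\widehat\alpha})\le C(\log^3n)\,\Psi_n(\nu,\alpha',\widehat\gamma_{\alpha'}).
$$

As in Corollary E.2, the last $\Psi_n$ has expectation at most $2\Psi_n(\nu,\alpha',\gamma)$.

It remains to compare the two exponents. For $B\le1/2$, the expression minimized in (3) is at least $1/2$, while $\Psi_n(\nu,\alpha',\gamma)\le1$. For $B>1/2$, replacing $\kappa$ by $\kappa'$ multiplies that expression by at most $(2n+2)^{1/m}\le e^2$. Thus $\Psi_n(\nu,\alpha',\gamma)\le e^2\Psi_n(\nu,\alpha,\gamma)$. The failure probability is at most $2\Psi_n$ by (4).

**Part (c).** The argument combines the conservation law of Du et al. (2018), a comparison with a linear separator as in Brutzkus et al. (2018), and a normalized loss in the style of Lyu and Li (2020).

Let $\Theta$ collect all parameters. Write $\ell_i$ and $\ell_i'$ for the loss and its derivative at example $i$, and $\sigma'_{ij}\in[\zeta,1]$ for the slope of unit $j$ there. The flow is

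$$
\dot a_j=\frac1n\sum_ir_i|\ell_i'|\,\sigma'_{ij}\,(v_j\cdot z_i),\qquad\dot v_j=\frac{a_j}n\sum_ir_i|\ell_i'|\,\sigma'_{ij}\,z_i.
$$

An absolutely continuous function has derivative zero almost everywhere on its zero set. The chain rule therefore holds for almost every time, and $\frac d{dt}\widehat L=-\|\dot\Theta\|^2$. Each $a_j^2-\|v_j\|^2$ is conserved, so $\|a\|$ stays bounded away from zero.

Put $G=\frac1n\sum_ir_i|\ell'_i|\mu_i$. By the Cauchy–Schwarz inequality,

$$
\|\dot\Theta\|\ge\frac1{\|a\|}\sum_ja_j\,(u\cdot\dot v_j)\ge\zeta\|a\|\,G.\tag{12}
$$

Since $\|\dot\Theta\|^2$ is integrable, $G\to0$ along a sequence of times. Along that sequence all training margins tend to infinity. By monotonicity $\widehat L\to0$, and hence $\|\Theta\|\to\infty$. So there is a time $t_0$ after which all training margins are positive and, by the conservation law, $\|a\|\ge\|\Theta\|/2$.

After $t_0$ we have $|\ell_i'|=\alpha\ell_i^{1+1/\alpha}$. Hölder's inequality gives

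$$
\widehat L\le(G/\alpha)^{\frac\alpha{\alpha+1}}M_0^{\frac1{\alpha+1}},\qquad\text{that is,}\qquad G\ge\alpha\,\widehat L^{1+1/\alpha}M_0^{-1/\alpha}.
$$

Let $R=\|\Theta\|^2/2$. Using (12) for one factor of $\|\dot\Theta\|$,

$$
\frac d{dt}\widehat L^{-1/\alpha}=\frac{\|\dot\Theta\|^2}{\alpha\widehat L^{1+1/\alpha}}\ge\frac\zeta2M_0^{-1/\alpha}\|\Theta\|\,\|\dot\Theta\|\ge\frac\zeta2M_0^{-1/\alpha}\dot R.
$$

Integrate from $t_0$. For all large $t$ we have $R\ge\max\{2R(t_0),\sqrt n\}$, and then

$$
R^\alpha\widehat L(f_t)\le(4/\zeta)^\alpha M_0.
$$

The product of the two layer norms is at most $R$. Thus $f_t/R$ can be represented with both layer norms at most one. Apply Corollary E.2 with $K=10$ and $A=4/\zeta$.

**Part (d).** By minimality, $\widehat L(f_R)\le\widehat L(Rf^\star)\le R^{-\alpha}M_0$. The right side tends to zero, so $f_R$ interpolates for all large $R$. Apply Corollary E.2 with $K=5D$ and $A=1$. $\blacksquare$
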